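# Orgulity Requires a Prior

Claude

*Autonomous unpublished manuscript*

A Bayesian with a countably additive prior considers it a negligible possibility that she will fail to learn something that her evidence eventually settles. This article proves a converse. Let the possibilities be the infinite binary sequences, and let the negligible Borel sets form any proper σ-ideal. Let an agent be any rule taking records of finite tests to beliefs that are closed under single-premise consequence, given the evidence, and that include no contradictory pair. Suppose that, for every strategy of testing and every Borel question that the strategy settles, the agent converges to the truth outside a negligible set. Then the negligible sets are exactly the null sets of a countably additive probability measure. Neither numerical credences nor any rule of updating is assumed. It follows that for every such agent, either some prior is certain of her success on all of these problems, or there is a countable list of them on at least one of which she fails, whatever the truth may be.

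**1. Introduction.** To be sure of reaching the truth, one has to write off some possibilities. How much assurance can be had depends on which are written off. Here, informally, are four policies for an agent investigating an infinite binary sequence.

a) Write off the null sets of a prior. Then a single agent can be sure of learning the answer to every question that her evidence settles, however that evidence is gathered.

b) Write off the meagre sets. Then a single agent can be sure of learning the answer to every question, provided that the whole sequence is eventually revealed. No agent has the corresponding assurance across inquiries that reveal less.

c) Write off the null sets of Talagrand's submeasure, a nonadditive notion of size with many of the properties of a probability. Then each problem can be solved, outside a negligible set, by some agent. No agent solves them all.

d) Write off the members of any proper σ-ideal that is not of type a. Then every agent must admit that there is a problem on which her failure is a serious possibility.

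Item a is Lévy's zero-one law. Item d, which includes the negative halves of b and c, is the main result below.

Belot (2013) gave the name *orgulity* to the self-assurance described in a. He exhibited problems on which every open-minded method fails for typical sequences. Since the failure is shared by Bayesians and non-Bayesians, his complaint was that Bayesians in particular must regard it as negligible. The ensuing discussion has largely concerned whether this is a fault (Huttegger 2015; Cisewski et al. 2018) and whether Bayesians can escape it by giving up precision or countable additivity (Weatherson 2015; Elga 2016; Nielsen and Stewart 2019). But the complaint raises another question. Is orgulity peculiar to Bayesians? One might have expected each reasonable notion of smallness to come with its own style of learning and its own convergence theorem. It turns out that, for the problems covered by Lévy's theorem, only probability does.

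Section 2 sets up the framework. Section 3 reviews earlier results and states the main theorem, and section 4 proves it. Section 5 characterizes the beliefs of orgulous agents. Section 6 draws the consequences for modesty.

**2. Negligible!** Let $\mathcal C$ be the space of infinite binary sequences. A *cylinder* of length $\ell$ consists of the sequences that begin with a given string of $\ell$ bits. The clopen sets are the finite unions of cylinders. A *proposition* is a Borel subset of $\mathcal C$, and a *prior* is a countably additive Borel probability measure on $\mathcal C$.

*Standards.* A *standard* is a proper σ-ideal of propositions: a nonempty family that is closed under countable unions and Borel subsets and that does not contain $\mathcal C$. Its members are called *negligible*. The three notions of smallness surveyed by Belot (countable, null, and meagre) all give standards. No definability, invariance, or chain condition is imposed.

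*Inquiries.* A *test* is a clopen set. Performing it reveals whether the true sequence belongs to it. A *record* $h$ is a finite list of tests, with their answers, such that the set $[h]$ of sequences yielding those answers is nonempty. We call $[h]$ the *content* of $h$. There are only countably many records. If $E\subseteq[h]$ is nonempty and clopen, then $hE$ denotes $h$ followed by the test $E$ with the answer yes.

An *inquiry* is a rule that assigns to each record a next test. It generates, for each sequence $x$, records $h_0(x),h_1(x),\dots$, which $x$ is said to *pass through*. An inquiry *settles* a proposition $A$ if any two sequences that generate the same records agree on whether they belong to $A$. It is *complete* if distinct sequences never generate all the same records, in which case it settles every proposition. Reading the bits in order is a complete inquiry.

*Agents.* An *agent* assigns to each record $h$ a family of propositions, those *believed at* $h$, subject to two conditions.

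> (B1) If $A$ is believed at $h$ and $A\cap[h]\subseteq B$, then $B$ is believed at $h$.
>
> (B2) A proposition and its complement are never both believed at $h$.

It follows that any two propositions believed at $h$ have a common point in $[h]$. Beliefs need not be closed under conjunction. They may depend on the order of the evidence and on which tests were used to obtain it.

For example, suppose that at each record someone has credences $c_h$ such that $c_h(A)\le c_h(B)$ whenever $A\cap[h]\subseteq B$, and such that $c_h(A)+c_h(A^c)\le1$. These might be finitely additive probabilities or lower probabilities, and the credences at different records need not be related in any way. Believing whatever has credence above one-half makes her an agent.

*Orgulity.* A *problem* consists of an inquiry together with a proposition $A$ that it settles. An agent *succeeds* at $x$ if, for all sufficiently large $n$, she believes at $h_n(x)$ whichever of $A$ and $A^c$ contains $x$. The remaining sequences form her *failure set* for the problem, which is a Borel set.

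> An agent is *orgulous* by a given standard if her failure set for every problem is negligible.

Orgulity so defined allows an agent to admit that she may never answer a question that her evidence leaves open. Belot's Bayesians are similarly willing to admit that tosses will not reveal the denomination of a coin.

**3. Good News, Old News.** Each of the following observations supplies some assurance of success.

> Every prior $\mu$ has an agent who is orgulous by the standard of $\mu$-null sets.

Let her believe $A$ at $h$ when $\mu(A\cap[h])>\mu([h])/2$. Fix a problem. The map taking $x$ to its sequence of answers is continuous, and it carries $A$ and $A^c$ to disjoint analytic sets. By Lusin's separation theorem (Kechris 1995, theorem 14.7), $A$ therefore lies in the σ-algebra generated by the records. Lévy's theorem then says that $\mu(A\mid[h_n(x)])$ tends to the truth value of $A$ for $\mu$-almost every $x$ (Billingsley 1995, theorem 35.6).

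> There is an agent whose failure set is meagre for every problem with a complete inquiry.

Let her believe $A$ at $h$ when $[h]\setminus A$ is meagre. Each proposition differs from an open set by a meagre set. The boundary of that open set is meagre, and in a complete inquiry the contents $[h_n(x)]$ shrink to $x$. So she succeeds outside a meagre set.

> There is a standard, not given by any prior, such that for each problem some agent has a negligible failure set.

Talagrand (2008) constructed a submeasure whose extension to the Borel sets of $\mathcal C$ is nonzero, monotone, and subadditive, tends to zero along sequences decreasing to the empty set, and does not have the same null sets as any prior (see also Fremlin 2012, secs. 393–94). Its null sets form a standard. Given a problem, the usual regularity argument supplies closed sets $K_j\subseteq A$ and $L_j\subseteq A^c$ whose union has a negligible complement. Let the agent find the first set in the list $K_1,L_1,K_2,\dots$ that meets her evidence, if there is one, and believe the corresponding answer and its consequences. By compactness, she succeeds on the union.

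Other results point the same way. For the inquiry that reads a sequence in order, Müller et al. (2022) prove analogues of Lebesgue's density theorem for a wide class of σ-ideals on Cantor space and Baire space. For that inquiry, Nielsen (2021) and Li (2026) study convergence to the truth under finite additivity, and Khan, Pedersen, and Stinchcombe (2026) show that almost sure convergence on every proposition does not characterize countable additivity. So convergence theorems are available well beyond the orthodox Bayesian setting. Nonetheless:

> **Theorem 1.** Some agent is orgulous by a given standard if and only if there is a prior whose null propositions are exactly the negligible ones.

The problem of recognizing the null sets of a measure without mentioning measures goes back to von Neumann and to Maharam (1947). Kelley (1959) gave a criterion in terms of intersection numbers. Kalton and Roberts (1983) gave one for submeasures. Farah and Zapletal (2004) singled out measure and category, among definable σ-ideals with the countable chain condition, by the Fubini property. Theorem 1 gives a criterion in terms of learning.

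**4. No Other Good News.** Half of theorem 1 has just been proved. For the other half, fix a standard and an agent who is orgulous by it. Call a point an *atom* if its singleton is not negligible.

Claims 1–3 show how to trim closed sets without making them negligible. Claims 4 and 5 extract a candidate measure from the agent's beliefs. Claims 6 and 7 show that this measure overlooks no nonnegligible closed set, and claim 8 finishes the proof.

**Claim 1.** *If $A$ is a nonnegligible proposition, then $A$ is believed at some record, and there is a nonnegligible closed set $F$ such that $F\setminus A$ is negligible. There are only countably many atoms.*

Read the bits in order. Let $F_m$ be the closed set of those $x$ such that $A$ is believed at $h_n(x)$ for all $n\ge m$. The failure set for $A$ contains both $A\setminus\bigcup_mF_m$ and, by (B2), each $F_m\setminus A$. So some $F_m$ is nonnegligible and can serve as $F$. Since it is nonempty, $A$ is believed at some record. Finally, two distinct singletons cannot be believed at the same record, and there are only countably many records.

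**Claim 2.** *If $T$ is closed and nonnegligible, and $Z$ is a negligible $F_\sigma$ set, then $T\setminus Z$ contains a nonnegligible closed set.*

This is the property that Kechris, Louveau, and Woodin (1987) call calibration. We obtain it by confronting the agent with a disguised form of Belot's problem. The argument rests on the familiar fact that the data streams on which a method stabilizes to a given answer form an $F_\sigma$ set (Kelly 1996).

If $T$ contains an atom, its singleton will do, so suppose that it does not. Delete from $T$ every cylinder that meets it in a negligible set. What remains, still called $T$, is nonempty and closed, and each of its nonempty relatively open subsets is nonnegligible. It therefore has no isolated points. Choose a clopen $U$ such that $T_0=T\cap U$ and $T_1=T\setminus U$ are both nonempty. Write $Z=\bigcup_{j\ge1}Z_j$, with each $Z_j$ closed. Let $Q$ be the set of sequences that are eventually zero.

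We define a continuous map $f:\mathcal C\to\mathcal C$ in two parts. For $x\in U$, let $k_j$ be the least length of a cylinder containing $x$ that misses $Z_j$, with $k_j=\infty$ if $x\in Z_j$. Put
$$f(x)=0^{k_1}\,1\,0^{k_2}\,1\cdots,$$
where an infinite block of zeros ends the output. The first $r$ bits of $x$ determine the first $r$ bits of $f(x)$. Moreover, $f(x)\in Q$ if and only if $x\in Z$.

On $U^c$ we use a version of Cantor's staircase function. The set $T_1$ is a retract of $\mathcal C$ and is homeomorphic to $\{0,1,2\}^{\mathbb N}$ (Kechris 1995, proposition 2.8 and theorem 7.4). To obtain $f(x)$, apply the retraction, then the homeomorphism, and then replace the first 2 (if any) and every later digit by 0. For each $q\in Q$, the set $f^{-1}(q)$ contains a nonempty relatively open subset of $T_1$ and so is nonnegligible. In particular, $f$ is onto.

Consider the inquiry that reveals the bits of $f(x)$ in order. It settles $A=f^{-1}(Q)$. Let $F_m$ be the closed set of answer streams along which $A^c$ is believed at every step from the $m$th onward. For $q\in Q$, the agent succeeds at some point of $f^{-1}(q)$, so along $q$ she eventually believes $A$. Hence no $F_m$ meets $Q$, and the closed sets
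$$H_m=T_0\cap f^{-1}(F_m)$$
are contained in $T\setminus Z$. But every point of $T_0\setminus Z$ at which she succeeds lies in some $H_m$. Since $T_0$ is nonnegligible, so is some $H_m$.

**Claim 3.** *Let $T$ be a nonnegligible closed set containing no atoms. There is a family $\mathcal K$ of closed subsets of $T$, with $T\in\mathcal K$, that has the following properties.*

*(i) For each $K\in\mathcal K$ and $M\ge1$, there is an $\ell$ such that $K\setminus U\in\mathcal K$ whenever the clopen set $U$ can be covered by $M$ cylinders of length $\ell$.*

*(ii) Every decreasing sequence in $\mathcal K$ has a nonnegligible intersection.*

For each record $h$, let $\mathcal K_h$ consist of the closed $K\subseteq T$ such that, for every negligible $F_\sigma$ set $Z$, some closed subset of $K\setminus Z$ is believed at $h$. Suppose that $T$ belonged to no $\mathcal K_h$, and choose for each $h$ a set $Z_h$ showing this. By claim 2, $T\setminus\bigcup_hZ_h$ contains a nonnegligible closed set. By claim 1, that set is believed at some record, which is a contradiction. So fix $h$ with $T\in\mathcal K_h$, and put $\mathcal K=\mathcal K_h$. Note that any closed subset of $T$ that contains a member of $\mathcal K$ is itself a member.

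For (i), first take a finite set $F$, and let $U_\ell$ be the union of the cylinders of length $\ell$ that meet $F$. Suppose that no $K\setminus U_\ell$ lies in $\mathcal K$, and choose sets $Z_\ell$ showing this. The set $(F\cap T)\cup\bigcup_\ell Z_\ell$ is a negligible $F_\sigma$, so some closed $H\subseteq K$ disjoint from it is believed at $h$. Since $H$ misses $F$, it misses some $U_\ell$. This contradicts the choice of $Z_\ell$.

Thus every point of $\mathcal C^M$ has a neighborhood $U^M$ with $U$ clopen and $K\setminus U\in\mathcal K$. Finitely many of these neighborhoods cover $\mathcal C^M$. Choose $\ell$ so that each of the corresponding sets $U$ is a union of cylinders of length $\ell$. Any $M$ such cylinders then lie in a single one of these $U$, which proves (i).

For (ii), suppose that $K_1\supseteq K_2\supseteq\cdots$ in $\mathcal K$ have negligible intersection $S$. Some closed $H\subseteq K_1\setminus S$ is believed at $h$. By compactness, $H$ misses some $K_n$. But $K_n$ also contains a set believed at $h$, and disjoint sets cannot both be believed.

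We next need a stronger notion than belief. Say that $A$ is *firm at* $h$ if $A$ is believed at $h$ and, for every nonempty clopen $E\subseteq[h]$ such that $A$ is not believed at $hE$, the proposition $A\setminus E$ is believed at $h$. In other words, she still believes $A$ when it is conjoined with the denial of any one test result that would make her give it up. It follows from (B1) that if $A$ is firm at $h$ and $A\cap[h]\subseteq B$, then $B$ is firm at $h$.

**Claim 4.** *Any four clopen sets that are firm at $h$ have a common point.*

It suffices to show that if $K$ and $K'$ are clopen and firm at $h$, then $K\cap K'$ is believed at $h$. Put $E=(K\triangle K')\cap[h]$. If $E$ is empty, (B1) gives the result. Otherwise, $K$ and $K'$ have no common point in $E$, so one of them, say $K$, is not believed at $hE$. By firmness, $K\setminus E$ is believed at $h$. And $(K\setminus E)\cap[h]\subseteq K\cap K'$.

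**Claim 5.** *For each record $h$, at least one of the following holds.*

*(i) Some prior $\mu_h$ gives positive probability to every closed set that is firm at $h$.*

*(ii) For every $N\ge1$, the set $[h]$ can be partitioned into $N$ nonempty clopen sets, none of which has a complement that is firm at $h$.*

The argument combines the minimax idea behind Kelley's (1959) criterion with the concentrator method of Kalton and Roberts (1983), in the form given by Fremlin (2012, sec. 392).

Suppose that (i) fails. Fix $N$, put $\delta=1/(16N^2)$, and let $\mathcal L$ be the family of clopen subsets of $[h]$ that are firm at $h$. No prior gives probability at least $\delta$ to every member of $\mathcal L$. For such a prior would give at least $\delta$ to every clopen neighborhood of a firm closed set, and hence to that set.

The space of priors is weakly compact, and $\mu\mapsto\mu(K)$ is continuous for clopen $K$. So there is a finite $\mathcal L_0\subseteq\mathcal L$ such that every prior gives some member of $\mathcal L_0$ probability below $\delta$. By the finite minimax theorem, there is a lottery over $\mathcal L_0$ under which each point has probability below $\delta$ of belonging to the set drawn. We may take its weights to be rational, with a common denominator $m$ divisible by $N$. This yields a list $K_1,\dots,K_m$ of members of $\mathcal L$, with repetitions allowed, such that each point lies in fewer than $\delta m$ of them.

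Put $p=m/N$. Assign to each index $i\le m$ three labels from $\{1,\dots,p\}$, all chosen independently and uniformly. The probability that, for some $1\le j\le\delta m$, there are $j$ indices whose labels all lie in a set of size $j$ is at most
$$\sum_{1\le j\le\delta m}\binom mj\binom pj\Big(\frac jp\Big)^{3j}\le\sum_{1\le j\le\delta m}\Big(\frac{e^2mj}{p^2}\Big)^j\le\sum_{j\ge1}\Big(\frac{e^2}{16}\Big)^j<1 .$$
Fix an assignment for which this does not happen. By Hall's marriage theorem, the indices in any set of size at most $\delta m$ can select distinct labels, each from among its own three.

For each cell $P$ of the partition generated by $K_1,\dots,K_m$, make such a selection for the indices $i$ with $P\subseteq K_i$. Let $K_{i,c}$ be the union of the cells in $K_i$ for which $i$ selects the label $c$. For fixed $c$, the sets $K_{i,c}$ are pairwise disjoint. For fixed $i$, at most three of them are nonempty, and their union is $K_i$.

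Now $K_i$ and the complements of its nonempty pieces have no common point. By claim 4, one of these complements is not firm. Choose such a piece for each $i$. There are $m$ indices and $m/N$ labels, so $N$ of the chosen pieces have the same label and are therefore disjoint. Adding the rest of $[h]$ to one of them gives (ii).

From now on, let $\mu_0$ be a prior that is a mixture giving positive weight to the point mass at each atom and to $\mu_h$ for each record $h$ satisfying (i). If there are no such atoms or records, let $\mu_0$ be any prior.

Relative to a given closed set $T$, call a clopen $D\subseteq[h]$ *heavy at* $h$ if $T\setminus D$ is not firm at $h$. Each heavy set has a *witness*: a clopen $E\subseteq[h]$, possibly empty, such that

- $T\setminus(D\cup E)$ is not believed at $h$, and
- if $E$ is nonempty, $T\setminus D$ is not believed at $hE$.

**Claim 6.** *Fix a closed set $T$ and a complete inquiry. Suppose that some of the records $h$ arising in the inquiry are marked, each with a set $D_h$ heavy at $h$, and that the test performed after a marked $h$ is a witness $E_h$ for $D_h$. Then, outside a negligible set, every point of $T$ that passes through infinitely many marked records lies in $D_h$ for infinitely many $h$.*

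Let $S_k$ be the closed set of points of $T$ that lie in no $D_h$ with $h$ of length at least $k$. For such $h$ we have $S_k\subseteq T\setminus D_h$, so $S_k$ is not believed at $hE_h$ whenever $E_h$ is nonempty. The points of $S_k$ that lie in $E_h$ for infinitely many $h$ therefore belong to the failure set for $S_k$.

Every other point of $S_k$ lies, for some $j\ge k$, in the closed set $S_{k,j}$ obtained by deleting from $S_k$ all $E_h$ with $h$ of length at least $j$. For such $h$ we have $S_{k,j}\subseteq T\setminus(D_h\cup E_h)$, so $S_{k,j}$ is not believed at $h$. The points of $S_{k,j}$ that pass through infinitely many marked records therefore belong to the failure set for $S_{k,j}$. So the exceptions to the claim are covered by countably many failure sets.

**Claim 7.** *Every nonnegligible closed set has positive $\mu_0$-probability.*

Suppose that $T$ is closed and nonnegligible, and that $\mu_0(T)=0$. Then $T$ contains no atoms, so claim 3 supplies a family $\mathcal K$. Further:

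> (∗) For every record $h$ and every $N\ge1$, the set $[h]$ can be partitioned into $N$ nonempty sets heavy at $h$.

In case (ii) of claim 5 this is immediate. In case (i), neither $T$ nor any subset of it is firm at $h$, so any clopen partition will do.

The plan is to present the agent with disjunctions of a heavy set and a very small set. If she consistently sides with the heavy sets, a small region prevails over a large one. If she does not, very small sets hold their own against heavy ones. Either way we can trim $T$ so that she fails to believe it when she should.

We build three complete inquiries in stages, while maintaining a set $K\in\mathcal K$ that is initially $T$. To *run* a finite clopen partition is to test its cells one after another. At the start of each stage there is a number $\ell$, initially zero, such that in each inquiry the contents of the records reached so far are exactly the cylinders of length $\ell$. We treat these cylinders one at a time. Let $W$ be one of them, and let $g_1,g_2,g_3$ be the records with content $W$ in the three inquiries.

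*First step.* By claim 3, partition $W$ into cylinders $U_1,\dots,U_M$ so small that removing from $K$ any clopen subset of a single $U_m$ leaves a member of $\mathcal K$. By (∗), partition $W$ also into sets $R_0,R_1,\dots,R_M$ heavy at $g_2$. Put $V_m=U_m\cap R_0$. Below, $m$ ranges over those of $1,\dots,M$ for which $V_m$ is nonempty.

*Second step.* In the third inquiry, continue from $g_3$ by running the partition of $W$ into the sets $V_m$ and $W\setminus R_0$. Let $r_m$ be the resulting record with content $V_m$.

*Third step.* By claim 3, partition each $R_m$ into nonempty clopen sets $A_{m,1},\dots,A_{m,N_m}$ so small that removing from $K$ one of them for every $m$ leaves a member of $\mathcal K$. By (∗), partition $V_m$ into the same number of sets $D_{m,1},\dots,D_{m,N_m}$, each heavy at $r_m$.

*Fourth step.* The sets $A_{m,i}\cup D_{m,i}$ are pairwise disjoint. In the first inquiry, continue from $g_1$ by running the partition of $W$ into these sets and whatever remains. Let $s_{m,i}$ be the resulting record with content $A_{m,i}\cup D_{m,i}$. There are two cases.

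- *Case 1: for some $m$, every $D_{m,i}$ is believed at $s_{m,i}$.* Fix such an $m$. Remove $V_m$ from $K$, and *flag* the records $s_{m,1},\dots,s_{m,N_m}$. Mark $g_2$ with $R_m$.
- *Case 2: for every $m$ there is an $i(m)$ such that $D_{m,i(m)}$ is not believed at $s_{m,i(m)}$.* Remove the sets $A_{m,i(m)}$ from $K$, and flag the records $s_{m,i(m)}$. Mark $g_2$ with $R_0$, and mark each $r_m$ with $D_{m,i(m)}$.

In either case the new $K$ lies in $\mathcal K$. After each newly marked record, perform a witness as the next test. When every $W$ has been treated, choose a larger $\ell$ such that all the contents now reached are unions of cylinders of length $\ell$. Run the partition into those cylinders in all three inquiries. This ends the stage.

Let $S$ be the intersection of the successive sets $K$. By claim 3, $S$ is nonnegligible. Also, $S$ is believed at no flagged record. In case 1, it is disjoint from $D_{m,i}$, which is believed there. In case 2, its intersection with the content is contained in $D_{m,i(m)}$, which is not believed there.

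So we can choose a point $x\in S$ at which the agent succeeds on $S$ in the first inquiry, and which is not an exception to claim 6 for the second or the third. Then $x$ passes through only finitely many flagged records.

In the second inquiry, $x$ passes through a marked record at every stage. So at infinitely many stages it lies in the set marking that record. If case 1 obtains at such a stage, then $x\in R_m=\bigcup_iA_{m,i}$, and $x$ passes through a flagged record. Hence case 2 obtains at infinitely many of these stages. At each of them $x\in R_0=\bigcup_mV_m$, so $x$ passes through a marked record $r_m$ of the third inquiry. By claim 6 again, $x$ lies in a set $D_{m,i(m)}$ at infinitely many stages. But at each such stage it passes through the flagged record $s_{m,i(m)}$. This is a contradiction.

**Claim 8.** *There is a prior whose null propositions are exactly the negligible ones.*

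The negligible $F_\sigma$ sets are closed under countable unions, so one of them, $Z$, has maximal $\mu_0$-probability. By claims 2 and 7, $\mu_0(T\setminus Z)>0$ for every nonnegligible closed $T$, including $\mathcal C$. Let $\mu$ be $\mu_0$ conditioned on $Z^c$. Then every nonnegligible closed set has positive $\mu$-probability. By the maximality of $Z$, every negligible closed set is $\mu$-null.

If $A$ is negligible, so are its closed subsets, and $\mu(A)=0$ by inner regularity. If $A$ is not negligible, claim 1 gives a nonnegligible closed $F$ with $F\setminus A$ negligible. Then $\mu(A)\ge\mu(F)>0$. This completes the proof of theorem 1.

*Remark 1.* The restriction to binary sequences is inessential. Suppose that the possibilities form a standard Borel space and that the tests form a countable algebra of Borel sets separating points. The answers to the tests embed the space as a Borel set $\Omega\subseteq\mathcal C$. Transfer the agent and the standard to $\mathcal C$ by intersecting all sets with $\Omega$, and let nothing be believed at records whose content misses $\Omega$. Orgulity is preserved, and the resulting prior is concentrated on $\Omega$.

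**5. Belief.** Theorem 1 identifies the standards by which one can be orgulous. We can also identify the agents. The Lockean idea that sufficiently high probability suffices for belief turns out to be exactly what is required, in the long run.

> **Theorem 2.** Let $\mu$ be a prior. An agent is orgulous by the standard of $\mu$-null sets if and only if, for every inquiry and $\mu$-almost every $x$, there is a threshold $t<1$ such that, for all sufficiently large $n$, she believes at $h_n(x)$ every proposition $A$ settled by the inquiry for which $\mu(A\mid[h_n(x)])>t$.

The threshold may depend on the inquiry and on $x$. Neither it nor the time after which it applies depends on $A$. By (B2), from that time on she also believes no settled proposition of conditional probability below $1-t$.

The condition suffices by Lévy's theorem. To see that it is necessary, fix an inquiry. Call a record $h$ arising in it *$j$-bad* if it has length at least $j$ and some settled proposition $A_{h,j}$ that is not believed at $h$ satisfies
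$$\mu([h]\setminus A_{h,j})<2^{-j}\mu([h]).$$
Let $\mathcal M_j$ be the set of $j$-bad records with no $j$-bad proper initial segment. Their contents are disjoint. So the settled proposition
$$D_j=\bigcup_{h\in\mathcal M_j}\big([h]\setminus A_{h,j}\big)$$
has probability at most $2^{-j}$. Put $B_k=\mathcal C\setminus\bigcup_{j\ge k}D_j$. Each $B_k$ is settled, and $\mu(\bigcup_kB_k)=1$. By (B1), $B_k$ is believed at no member of $\mathcal M_j$ with $j\ge k$.

For almost every $x$, all the contents $[h_n(x)]$ have positive probability. If such an $x$ has no threshold, it passes through a $j$-bad record for each $j$, and hence through a member of each $\mathcal M_j$. If it also lies in $B_k$, it is therefore in the failure set for $B_k$. So the sequences without a threshold form a null set, as required.

*Remark 2.* Suppose that someone has credences $c_h$ of the kind described in section 2, and that in every problem her credence in the true answer tends to one outside a negligible set. For each rational $r$ with $1/2\le r<1$, believing what has credence above $r$ makes her an orgulous agent. Theorems 1 and 2 then supply a prior $\mu$ such that, in each inquiry and for almost every $x$,
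$$\mu(A_n\mid[h_n(x)])\to1\quad\text{implies}\quad c_{h_n(x)}(A_n)\to1$$
for every sequence of settled propositions $A_n$. In statistical language, her credences are contiguous to the posteriors of $\mu$.

**6. Modesty.** Belot's argument depends on taking topological typicality seriously, and some of his critics decline to do so. The results above have a consequence that mentions no antecedent notion of smallness.

> **Corollary.** For every agent, exactly one of the following holds.
>
> (a) Some prior assigns probability zero to each of her failure sets. Her beliefs then satisfy the condition of theorem 2 for that prior.
>
> (b) There is a countable list of problems such that, whichever sequence is true, she fails on at least one of them.

The alternatives are clearly incompatible. If (b) is false, the propositions that can be covered by countably many of her failure sets form a standard. She is orgulous by this standard, so theorem 1 gives (a).

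Two further consequences are worth recording. First, *for every agent there is a countable list of problems whose failure sets together cover a residual set.* In case (b) this is trivial. Otherwise the standard just described consists of the null sets of a prior, and every prior has a residual null set (Belot 2013, remark 1). No assumption of open-mindedness is needed.

Second, *an orgulous agent whose beliefs are closed under conjunction must treat the complement of some countable set as negligible.* For suppose that the prior $\mu$ of theorem 1 is not concentrated on its atoms, and read the bits in order. At almost every point that is not an atom, the conditional probability of the set of atoms tends to zero. So we reach a record at which the threshold $t$ of theorem 2 applies and every point has conditional probability below $1-t$. By compactness, the content of this record splits into finitely many cylinders, each of conditional probability below $1-t$. She believes the complement of each. She cannot believe their conjunction, which contradicts her evidence.

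Two reservations deserve a reply.

i) It may be said that countable additivity was assumed at the outset, since negligible sets were required to be closed under countable unions. That closure is indeed assumed, and theorem 1 says nothing about notions of negligibility that are closed only under finite unions. But the meagre sets and Talagrand's null sets have the same closure property. What is derived is the existence of an additive measure. And the statement of the corollary involves no standard, so it applies to finitely additive and imprecise Bayesians too. It does not say that their credences must equal those of a countably additive prior. Their agreement with one is of the asymptotic kind described in section 5.

ii) It may be said that the agent has been asked to cope with too many inquiries. But they are all covered by the theorem that Bayesians cite on their own behalf, and each uses only tests that can be carried out by inspecting finitely many bits. Section 3 shows that two natural weakenings of the demand would make theorem 1 false: considering only complete inquiries, and allowing a different agent for each problem. One intermediate case remains. Our agents know which tests have been performed, but they are not told the whole inquiry in advance. The proof of claim 7 uses this, and I do not know whether theorem 1 survives without it.

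Within this framework, then, Belot was right to regard orgulity as distinctively Bayesian: anyone who has it is writing off exactly the null sets of some prior. The corollary adds a consideration on the other side. An agent of whose success no prior is certain can be handed a countable list of problems, each settled by her evidence, on at least one of which she is bound to fail.
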